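\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\SD}{\operatorname{SD}}

\title{A Short Proof of the Power Bounds\\ for Local Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{bansak} bounded from below the large-sample power of the Wald test for a local average treatment effect (LATE). Under the standard LATE assumptions and equal assignment probabilities, the bound at a given test level depends only on the standardized effect size, the compliance rate, and the sample size. This study gives a shorter proof. The outcome net of the treatment effect is split into two terms whose sizes are fixed by the effect size and the compliance rate, and the triangle inequality is applied once. The bound so obtained is attained. It is strictly better than the published bound whenever the effect is nonzero and compliance is imperfect, so the published bound, although valid, is not tight. The same split proves Bansak's two-sided bounds, his bounds under ordered stratum means, and his bounds for unequal assignment probabilities under homoskedasticity.
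\end{abstract}

\section{Introduction}

A researcher must choose the size of an experiment before seeing its outcomes. When every subject follows the assigned treatment, stating the effect in standard deviations removes the unknown outcome variance from this decision \citep{cohen}. Noncompliance makes the decision harder, because power then depends on how the outcomes of those who comply differ from the outcomes of those who do not \citep{jo}.

Let $Z\in\{0,1\}$ be a unit's assignment, $D(z)\in\{0,1\}$ its treatment uptake under assignment $z$, and $Y(d)\in\mathbb{R}$ its outcome under uptake $d$. The data are $N$ independent copies of $(Y,D,Z)$, where $D=D(Z)$ and $Y=Y(D)$. A unit is a never-taker, a complier, or an always-taker when $(D(0),D(1))$ equals $(0,0)$, $(0,1)$, or $(1,1)$, respectively. The compliance rate and the local average treatment effect (LATE) are
$$\pi=P(\text{complier}),\qquad \tau=E[Y(1)-Y(0)\mid \text{complier}].$$

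\citet{bansak} showed that, under the standard LATE assumptions and equal assignment probabilities, a standardized effect size, $\pi$, and $N$ suffice to bound from below the large-sample power of the Wald test of $\tau=0$. This is the main result of that paper (its Proposition 2) and the basis of the software of \citet{software}. The published derivation, the only one we know of, passes through five lemmas and an intermediate bound. The intermediate bound contains an unknown first-stage residual variance, which is then maximized over all patterns of noncompliance.

This study reaches the result directly. The variance of the Wald estimator is governed by the spread of $Y-\tau D$, and we perform the subtraction first for the compliers and then for everyone else. Among compliers, treatment is randomized, so removing its effect lowers the variance of the outcome by a known amount. For everyone else, once $D$ is centered at one half, the subtraction moves the outcome by exactly $\tau/2$. The triangle inequality combines the two steps. No unknown variance arises along the way, and so there is nothing to maximize.

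The argument also improves the constant. Bansak describes his lower bound as tight. We show that, under his assumptions, it is not tight when $0<\pi<1$ and $\tau\neq0$, and that the bound proved here is.

Section 2 states the assumptions and the published bounds. Section 3 presents the direct approach, and Section 4 allows unequal assignment probabilities. Section 5 settles tightness, and Section 6 concludes. All proofs are in Appendix A.

\section{Power in the LATE Setting}

\subsection{The Model and the Wald Estimator}

We work in the model of \citet{air}. The notation $D(z)$, $Y(d)$ already expresses the absence of interference and the exclusion restriction. The remaining conditions are as follows.

\begin{assumption}[LATE Model]\label{a:late}
$Z$ is independent of $(Y(0),Y(1),D(0),D(1))$, with $p=P(Z=1)\in(0,1)$. Moreover, $D(1)\ge D(0)$ and $\pi>0$.
\end{assumption}

\begin{assumption}[Equal Assignment Probability]\label{a:equal}
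$p=1/2$.
\end{assumption}

Write $q=1-p$ and $\sigma^2=E[\Var(Y\mid Z)]$. For the quantities below to be defined, we take $E[Y^2]<\infty$ and $\sigma>0$. Like Bansak, we take $\tau>0$ throughout; a negative effect is handled by replacing $Y$ with $-Y$.

\begin{definition}
The effect size and the standardized spread of the adjusted outcome are
$$\kappa=\frac{\tau}{\sigma},\qquad \rho=\frac{\SD(Y-\tau D)}{\sigma}.$$
\end{definition}

The Wald estimator $\widehat{\Cov}(Y,Z)/\widehat{\Cov}(D,Z)$ is asymptotically normal about $\tau$, with variance
$$V_N=\frac{E[\epsilon^2(Z-p)^2]}{N\Cov^2(D,Z)},\qquad \epsilon=Y-\tau D-E[Y-\tau D]$$
\citep{ia}. As in Bansak's paper, the power of the two-sided test at level $\alpha$ means the large-sample expression
$$\Phi\left(-c^*+\tau/\sqrt{V_N}\right)+\Phi\left(-c^*-\tau/\sqrt{V_N}\right),\qquad c^*=\Phi^{-1}(1-\alpha/2),$$
which increases with $\tau/\sqrt{V_N}$. We have $\Cov(D,Z)=\pi pq$, and under Assumption \ref{a:equal} the factor $(Z-p)^2$ is the constant $pq$. Hence
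\begin{equation}\label{e:ratio}
\frac{\tau}{\sqrt{V_N}}=\frac{\kappa\pi\sqrt{pqN}}{\rho},
\end{equation}
where division by zero is read as $+\infty$. Bounding the power thus amounts to bounding $\rho$. This use of the adjusted outcome $Y-\tau D$ is standard; see \citet{kpk} and \citet[Chapter 21]{ding}.

\subsection{The Existing Bounds and Their Derivation}

Let $\nu=D-E[D]-\pi(Z-p)$ be the first-stage residual, and let $s=\SD(\nu)$. In view of (\ref{e:ratio}), Propositions 1 and 2 of \citet{bansak} say that, under Assumptions \ref{a:late} and \ref{a:equal},
\begin{gather}
|1-\kappa s|\le\rho\le1+\kappa s,\tag{B1}\label{b1}\\
\rho\le1+\frac{\kappa}{2}\sqrt{1-\pi^2}.\tag{B2}\label{b2}
\end{gather}
Bansak writes $\epsilon$ in terms of the residuals of $Y$ and $D$ on $Z$, expands its variance, bounds the cross term by the Cauchy--Schwarz inequality, and identifies the variance of the outcome residual with $\sigma^2$. This gives (\ref{b1}). Maximizing $s$ gives (\ref{b2}). His further bounds under ordered means need a sixth lemma, which converts the covariance of the two residuals into a statement about the strata through the law of total covariance.

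The triangle inequality used below is equivalent to Cauchy--Schwarz, so the saving lies in the choice of the two terms to which it is applied. That choice draws on two existing objects. One is centered assignment restricted to the compliers. It is the compliance-weighted instrument of \citet{jb} and \citet[Proposition 2]{cs} in the case where compliance is known. Those authors use it to build a more precise estimator, whereas here it serves only to analyze the ordinary one. The other is the mean uptake within a stratum, which appears in Bansak's sixth lemma.

\section{A Direct Approach to the Bounds}

\subsection{Deriving the Lower Bound on Power}

Let $C=D(1)-D(0)$ be the indicator of being a complier. The two-step subtraction described in the introduction is the identity
$$Y-\tau\left(D-\tfrac12\right)=\left[Y-\tau C\left(Z-\tfrac12\right)\right]-\tau(1-C)\left(D-\tfrac12\right).$$
When $p=1/2$, the bracketed term has variance $\sigma^2-\tau^2\pi(1-\pi)/4$ and the last term has mean square $\tau^2(1-\pi)/4$, whatever the outcome distributions and the mix of never-takers and always-takers. This leads to the main result.

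\begin{proposition}\label{p:main}
Given Assumptions \ref{a:late} and \ref{a:equal},
\begin{equation}\label{e:main}
\rho\le\sqrt{1-\frac{\kappa^2\pi(1-\pi)}{4}}+\frac{\kappa}{2}\sqrt{1-\pi}.
\end{equation}
In particular, (\ref{b2}) holds; that is,
$$\frac{\tau}{\sqrt{V_N}}\ge\frac{0.5\,\kappa\pi\sqrt N}{1+\kappa\sqrt{(0.5-\frac{\pi}{2})(0.5+\frac{\pi}{2})}}.$$
\end{proposition}

The two-sided bounds are no longer needed as a step toward the main result, but they follow from the same split.

\begin{proposition}\label{p:two}
Given Assumptions \ref{a:late} and \ref{a:equal}, (\ref{b1}) holds; that is,
$$\frac{0.5\,\kappa\pi\sqrt N}{1+\kappa s}\le\frac{\tau}{\sqrt{V_N}}\le\frac{0.5\,\kappa\pi\sqrt N}{|1-\kappa s|}.$$
\end{proposition}

\subsection{Solving for the Sample Size and the Effect Size}

Fix a target power $1-\beta>\alpha$ and let $M=c^*+\Phi^{-1}(1-\beta)$. The target is met whenever $\tau/\sqrt{V_N}\ge M$. With $p=1/2$, any upper bound $\bar\rho$ on $\rho$ therefore gives a sufficient sample size:
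\begin{equation}\label{e:N}
N\ge\frac{4M^2\bar\rho^{\,2}}{\kappa^2\pi^2}.
\end{equation}
By (\ref{e:main}), one may take $\bar\rho=1+\frac{\kappa}{2}\sqrt{1-\pi}$. Solving for $\kappa$ shows that the target is met for every effect size
$$\kappa\ge\frac{2M}{\pi\sqrt N-M\sqrt{1-\pi}},$$
provided the denominator is positive. Bansak's formula has $\sqrt{1-\pi^2}$ in place of $\sqrt{1-\pi}$.

\subsection{Raising the Bound under Ordered Means}

Let $\bar Y_{NT}$, $\bar Y_C$, and $\bar Y_{AT}$ be the means of the realized outcome $Y$ among never-takers, compliers, and always-takers. Bansak introduced the following condition.

\begin{assumption}[Ordered Means]\label{a:order}
$\bar Y_{NT}\le\bar Y_C\le\bar Y_{AT}$, where a stratum of probability zero is omitted.
\end{assumption}

This condition makes the covariance between the two terms of the split nonnegative, so their variances may be added in place of their standard deviations.

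\begin{proposition}\label{p:order}
Given Assumptions \ref{a:late}--\ref{a:order},
\begin{equation}\label{e:order}
\rho^2\le1+\frac{\kappa^2(1-\pi)^2}{4}.
\end{equation}
In particular, $\rho^2\le1+\kappa^2(1-\pi^2)/4$, which is Proposition 3 of \citet{bansak}.
\end{proposition}

\section{Allowing Unequal Assignment Probabilities}

For general $p$, Bansak replaces Assumption \ref{a:equal} with the following.

\begin{assumption}[Homoskedasticity]\label{a:homo}
$E[\epsilon^2\mid Z]=E[\epsilon^2]$.
\end{assumption}

Then $E[\epsilon^2(Z-p)^2]=pq\,E[\epsilon^2]$, so (\ref{e:ratio}) still holds. Centering the split at $p$ gives his Propositions 4 and 5.

\begin{proposition}\label{p:unequal}
Given Assumptions \ref{a:late} and \ref{a:homo},
$$\frac{\tau}{\sqrt{V_N}}\ge\frac{\kappa\pi\sqrt{pqN}}{1+\kappa/2}.$$
If Assumption \ref{a:order} also holds, the denominator may be replaced with $\sqrt{1+\kappa^2/4}$.
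\end{proposition}

\section{Tightness and the Bounds in Context}

The first term of the split can be made proportional to the second, or independent of it, without leaving the model. Both bounds for equal assignment probabilities are therefore attained.

\begin{proposition}\label{p:tight}
Let $0<\pi\le1$ and $\kappa>0$. A distribution satisfying Assumptions \ref{a:late} and \ref{a:equal} with these parameters exists if and only if $\kappa^2\pi(1-\pi)\le4$. In that case, one such distribution gives equality in (\ref{e:main}), and one satisfies Assumption \ref{a:order} and gives equality in (\ref{e:order}).
\end{proposition}

When $0<\pi<1$, each term on the right of (\ref{e:main}) is strictly smaller than the corresponding term of (\ref{b2}). The published bound can thus be improved with no additional assumption, contrary to the remark that follows Proposition 2 in \citet{bansak}.

The gap has a simple source. Bansak's derivation uses the causal model only to identify $\tau$ with $\Cov(Y,Z)/\Cov(D,Z)$. If $\tau$ is instead defined as that ratio and the exclusion restriction is dropped, his bound remains valid and is attained. To see the latter, take $p=1/2$ and equally many never-takers and always-takers, so that $s=\frac12\sqrt{1-\pi^2}$, and put $Y=\kappa\pi Z-\nu/s$. Then $\sigma=1$, $\tau=\kappa$, and $\epsilon=-(\kappa+1/s)\nu$, so $\rho=1+\kappa s$. In this example, however, assignment changes the outcomes of units whose uptake it does not change, which the LATE model forbids.

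Table \ref{t:compare} compares the bounds and the sample sizes that they give in one example.

\begin{table}[ht]
\centering
\small
\caption{Upper bounds $\bar\rho$ when $p=1/2$, and the sample size (\ref{e:N}) for $\kappa=\pi=0.5$, $\alpha=0.05$, and $\beta=0.2$}
\label{t:compare}
\medskip
\begin{tabular}{lllc}
\toprule
Ordered means & Source & $\bar\rho$ & $N$\\
\midrule
Not assumed & \citet{bansak} & $1+\frac{\kappa}{2}\sqrt{1-\pi^2}$ & 744\\[4pt]
Not assumed & Proposition \ref{p:main} & $\sqrt{1-\kappa^2\pi(1-\pi)/4}+\frac{\kappa}{2}\sqrt{1-\pi}$ & 687\\[4pt]
Assumed & \citet{bansak} & $\sqrt{1+\kappa^2(1-\pi^2)/4}$ & 526\\[4pt]
Assumed & Proposition \ref{p:order} & $\sqrt{1+\kappa^2(1-\pi)^2/4}$ & 511\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Removing the treatment effect from the compliers first reduces Bansak's main bound to one variance calculation and the triangle inequality. The same split yields all five of his propositions under their original hypotheses. With equal assignment probabilities, it gives the exact worst-case large-sample power for a given effect size, compliance rate, and sample size, both with and without ordered means. His extensions to covariates and multi-valued treatments have not been considered here.

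\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Rescale $Y$ so that $\sigma=1$. Then $\tau=\kappa$ and $\rho=\SD(Y-\kappa D)$.

\bigskip
\noindent\emph{Proof of Proposition \ref{p:main}.}
We keep $p$ general until the last step. Put $K=C(Z-p)$ and $H=D-K$, so that $H$ equals $0$ for never-takers, $p$ for compliers, and $1$ for always-takers. Then
\begin{equation}\label{e:split}
Y-\kappa D=(Y-\kappa K)-\kappa H.
\end{equation}
Write $w=\SD(Y-\kappa K)$ and $h=\SD(H)$.

The means of $Y$ in the two arms differ by $E[C\{Y(1)-Y(0)\}]=\kappa\pi$, so $\Var(Y)=1+\kappa^2\pi^2pq$. By randomization, $K$ has mean zero and variance $\pi pq$, and $E[YK]=pq\,E[C\{Y(1)-Y(0)\}]=\kappa\pi pq$. Hence
\begin{equation}\label{e:w}
w^2=\Var(Y)-\kappa^2\pi pq=1-\kappa^2\pi(1-\pi)pq.
\end{equation}

When $p=1/2$, we have $h^2\le E[(H-\frac12)^2]=(1-\pi)/4$. The triangle inequality in (\ref{e:split}) gives $\rho\le w+\kappa h$, which proves (\ref{e:main}). Since $w\le1$ and $1-\pi\le1-\pi^2$, (\ref{b2}) follows. \hfill$\square$

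\bigskip
\noindent\emph{Proof of Proposition \ref{p:two}.}
We have $\nu=(H-E[H])+(C-\pi)(Z-p)$, and the two summands are uncorrelated because $Z$ is independent of $(C,H)$. Thus $s^2=h^2+\pi(1-\pi)pq$. Together with (\ref{e:w}), this gives
$$w+\kappa h\le1+\kappa s,\qquad |w-\kappa h|\,(w+\kappa h)=|1-\kappa s|\,(1+\kappa s),$$
so $|w-\kappa h|\ge|1-\kappa s|$. The triangle inequality in (\ref{e:split}) reads $|w-\kappa h|\le\rho\le w+\kappa h$, and (\ref{b1}) follows. \hfill$\square$

\bigskip
\noindent\emph{Proof of Proposition \ref{p:order}.}
For any $p$, $K$ has mean zero in each stratum and $H$ is constant in each stratum, so $\Cov(K,H)=0$. Therefore
$$\Cov(Y-\kappa K,H)=E\left[(Y-\bar Y_C)(H-E[H])\right].$$
We sign this stratum by stratum, as in Chebyshev's association inequality. Compliers contribute zero. Always-takers contribute a nonnegative amount, since $\bar Y_{AT}\ge\bar Y_C$ and $H=1\ge E[H]$. So do never-takers, since $\bar Y_{NT}\le\bar Y_C$ and $H=0\le E[H]$. By (\ref{e:split}),
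\begin{equation}\label{e:pyth}
\rho^2\le w^2+\kappa^2h^2.
\end{equation}
When $p=1/2$, the right side is at most $1-\kappa^2\pi(1-\pi)/4+\kappa^2(1-\pi)/4$, which equals $1+\kappa^2(1-\pi)^2/4$. Finally, $(1-\pi)^2\le1-\pi^2$. \hfill$\square$

\bigskip
\noindent\emph{Proof of Proposition \ref{p:unequal}.}
We have $w\le1$ by (\ref{e:w}), and $h\le1/2$ because $0\le H\le1$. Hence $\rho\le w+\kappa h\le1+\kappa/2$. Under ordered means, (\ref{e:pyth}) gives $\rho^2\le1+\kappa^2/4$. Substitute these into (\ref{e:ratio}). \hfill$\square$

\bigskip
\noindent\emph{Proof of Proposition \ref{p:tight}.}
The condition is necessary by (\ref{e:w}). Suppose it holds, and set $w=\sqrt{1-\kappa^2\pi(1-\pi)/4}$. Give never-takers and always-takers probability $(1-\pi)/2$ each, so that $E[H]=1/2$ and $h=\frac12\sqrt{1-\pi}$. Let $T$ have mean zero and variance one, let $Z$ be a fair coin independent of $(T,D(0),D(1))$, and define
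$$Y(d)=wT+\kappa C\left(d-\tfrac12\right).$$
Assumptions \ref{a:late} and \ref{a:equal} hold, $\tau=\kappa$, and $Y=wT+\kappa K$. The two summands of $Y-E[Y\mid Z]=wT+\kappa(C-\pi)(Z-\frac12)$ are uncorrelated, so $\sigma^2=w^2+\kappa^2\pi(1-\pi)/4=1$. The effect size is therefore $\kappa$, and
$$Y-\kappa D=wT-\kappa H.$$
If $T$ is independent of the stratum, then all stratum means of $Y$ are zero and $\rho^2=w^2+\kappa^2h^2$. Thus Assumption \ref{a:order} holds, with equality in (\ref{e:order}). When $\pi=1$, this also gives equality in (\ref{e:main}). When $\pi<1$, the choice $T=(\frac12-H)/h$ gives $\rho=w+\kappa h$, which is equality in (\ref{e:main}). \hfill$\square$

\end{document}
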